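# The Price of Eigenvectors: Minimax Regret for Density Matrix Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular classical model with $k$ parameters has minimax regret $\frac k2\log T+O(1)$ under log loss. Koolen, Kotłowski and Warmuth showed that this count fails for density matrices: against the class of all density matrices, the eigenvectors are learned for free. We find the law that replaces the count. For every compact analytic family of strictly positive density matrices, identifiable or not, the minimax regret under matrix entropic loss is $(\frac\kappa2+o(1))\log T$. The number $\kappa$ is the value of an explicit finite-dimensional problem and need not be an integer.

The law gives a necessary and sufficient condition for the eigenvectors of a model to be free to leading order. It shows that a model pays for all of its parameters only where it is commutative. It also shows that entangling outcomes in blocks of $m$ systems raises $\kappa$ from $n-1$ to order $n\min\{\sqrt m,n\}$. Under a nondegeneracy condition we determine the regret up to a constant by a recursion, which produces $\log\log T$ and $\log\log\log T$ terms already for $2\times2$ matrices.

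## 1 Introduction

We study online prediction of density matrices against a parametric model. In each trial the learner announces a density matrix $W$, Nature reveals a dyad $xx^*$ or a mixture of dyads, and the learner pays $-x^*\log(W)x$ or the corresponding average. The regret is the learner's total loss minus that of the best member of the model. For diagonal matrices this is prediction under log loss. There the central result is Rissanen's formula [19], by which each parameter costs $\frac12\log T$ over $T$ trials.

Warmuth [23] asked when a matrix problem has the same regret as its vector version, a situation he called a *free matrix lunch*. Koolen, Kotłowski and Warmuth [9] introduced the game above and proved that the Laplace and Krichevsky-Trofimov estimators enjoy one. In particular, the class of all $n\times n$ density matrices costs only $\frac{n-1}2\log T$, although it has on the order of $n^2$ parameters.

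So what does a matrix model cost? The argument of [9] relies on the best comparator sharing the eigensystem of the data. This fails for structured models such as quantum Boltzmann machines [2]. Sreekumar and Weinberger [20] give convergence rates for maximum likelihood in such models on i.i.d. data. To our knowledge, the constant in front of $\log T$ in the minimax regret was known only for models that are commutative or contain an open piece of a full probability simplex.

We determine this constant for every compact analytic model of strictly positive matrices (Theorem 1). A probability vector is a mixture of outcomes in just one way, whereas a density matrix is a mixture of dyads in many ways. Nature picks the mixture that makes the score fluctuate most, relative to the curvature of the loss. The size $\kappa$ of this fluctuation takes the place of the number of parameters. Table 1 lists some values.

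| Model | Real parameters | $\kappa$ |
|---|---|---|
| Regular commutative model [19] | $k$ | $k$ |
| All density matrices [9] | $n^2-1$ | $n-1$ |
| A qubit in a known transverse field $h$ | $1$ | $2h/\sinh 2h$ |
| Unknown eigenvector of eigenvalue $\frac12$, other eigenvalues equal | $2n-2$ | $\frac{n-1}{n-2}\log(n-1)$ |
| $m$ copies of an unknown state | $n^2-1$ | $\Theta(n\min\{\sqrt m,n\})$ |

Table 1: The regret is $(\frac\kappa2+o(1))\log T$. Parameters are counted for complex matrices.

The last row connects two known answers. Universal coding of $\rho^{\otimes T}$ by a single code on all $T$ systems has redundancy $\frac{n^2-1}2\log T$ to leading order, so in that problem the eigenvectors are paid for in full [6, 7]. Our coefficient goes from $n-1$ to $n^2-1$ as the block length grows. The log trace loss $-\log(x^*Wx)$ defines a different game, for which see [13].

Several of our tools have antecedents. We start from the minimax duality of Abernethy, Agarwal, Bartlett and Rakhlin [1]. Takimoto and Warmuth [21] found a $\log\log T$ correction for square loss on a ball, and the slowly drifting adversary in our lower bound is modelled on the one for that game [1]. The optimization defining $\kappa$ is related to the trade-offs between measurements studied by Gill and Massar [5]. The main new step is a martingale argument that bounds the regret of a model using only the directions of its chords. It needs no smoothness, which lets us handle singular models.

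**Paper outline** Section 2 defines the game and $\kappa$. Section 3 proves the regret formula, refines it, and gives an explicit algorithm for Gibbs families. Section 4 uses the formula to decide which lunches are free. Section 5 lists open problems.

## 2 Setup

Matrices are $n\times n$ and self-adjoint, over $\mathbb R$ or $\mathbb C$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $|A|^2=\langle A,A\rangle$. The entropy is $H(\mu)=-\langle\mu,\log\mu\rangle$ and the relative entropy is $D(\mu\|\rho)=\langle\mu,\log\mu-\log\rho\rangle$. Pinsker's inequality gives $D(\mu\|\rho)\ge\frac12|\mu-\rho|^2$.

Let $\mathfrak h$ be the space of traceless matrices. Each strictly positive density matrix can be written uniquely as
$$\rho(L)=e^{L-\psi(L)I},\qquad \psi(L)=\log\operatorname{tr}e^L,\qquad L\in\mathfrak h .$$
A *model* is a nonempty compact set $\mathcal M\subset\mathfrak h$. With $S_T=X_1+\dots+X_T$, its *minimax regret* is
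$$V_T(\mathcal M)=\inf_{W_1}\sup_{X_1}\cdots\inf_{W_T}\sup_{X_T}\Big\{-\sum_{t=1}^T\langle X_t,\log W_t\rangle+\max_{L\in\mathcal M}\langle S_T,\log\rho(L)\rangle\Big\},$$
where $W_t$ and $X_t$ range over all density matrices.

The model is *analytic* if $\mathcal M=\{L_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is a compact box with nonempty interior and $\theta\mapsto L_\theta$ is real analytic near $\Theta$. We write $\mathcal T_\theta$ for the span of the derivatives $\partial_iL_\theta$. The map need not be injective, and its rank may vary. If both the map and its derivative are injective on $\Theta$, we call the model *regular*.

The Hessian of $\psi$ defines the *Kubo-Mori norm*. In an eigenbasis of $\rho(L)$, with eigenvalues $p_i$,
$$\|A\|_L^2=\sum_{i,j}\Lambda_{ij}|A_{ij}|^2-\langle\rho(L),A\rangle^2,\qquad \Lambda_{ij}=\frac{p_i-p_j}{\log p_i-\log p_j},\tag{1}$$
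where $\Lambda_{ij}=p_i$ if $p_i=p_j$. Adding a multiple of $I$ to $A$ does not change (1). The logarithmic mean dominates the harmonic mean:
$$\Lambda_{ij}\ge\frac{2p_ip_j}{p_i+p_j},\quad\text{with equality only if }p_i=p_j.\tag{2}$$
We also use the Bregman divergence $B(L,A)=\psi(L+A)-\psi(L)-\langle\rho(L),A\rangle$.

For a subspace $\mathcal T\subset\mathfrak h$ and traceless $Y$, put
$$q_{L,\mathcal T}(Y)=\max_{A\in\mathcal T}\big\{2\langle Y,A\rangle-\|A\|_L^2\big\}=\sum_a\langle Y,A_a\rangle^2,\tag{3}$$
where $(A_a)$ is a $\|\cdot\|_L$-orthonormal basis of $\mathcal T$. The *effective dimension* is
$$\kappa(L,\mathcal T)=\max\big\{\mathbb E\,q_{L,\mathcal T}(X-\rho(L)):\ X\text{ a random density matrix},\ \mathbb EX=\rho(L)\big\}.\tag{4}$$
It is monotone in $\mathcal T$. By convexity of $q$ and Carathéodory's theorem, the maximum is attained by a distribution on finitely many dyads.

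The letters $c,C$ denote positive constants that may change from line to line and never depend on a time index. In Lemmas 1, 4 and 5 they depend only on $n$ and on a fixed ball in $\mathfrak h$ containing the points under discussion. Elsewhere they may depend on the model. On such a ball the norms $\|\cdot\|_L$ are uniformly equivalent to $|\cdot|$, the map $\rho$ is bi-Lipschitz, and $c|A|^2\le B(L,A)\le C|A|^2$.

**Lemma 1.** *If a random density matrix $X$ has mean $\mu$, then*
$$\mathbb E\,q_{L,\mathcal T}(X-\mu)\le\kappa(L,\mathcal T)+C|\mu-\rho(L)|.$$
*Moreover, $\kappa$ is Lipschitz in $(L,\mathcal T)$ when $\dim\mathcal T$ is fixed.*

*Proof.* Let $\rho=\rho(L)$ and $\epsilon=|\mu-\rho|/\lambda_{\min}(\rho)$. Then $\mu\preceq(1+\epsilon)\rho$, so $\rho=(\mu+\epsilon\nu)/(1+\epsilon)$ for some density matrix $\nu$. The random matrix that equals $X$ with probability $1/(1+\epsilon)$ and $\nu$ otherwise is feasible in (4). Hence
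$$(1+\epsilon)\kappa(L,\mathcal T)\ge\mathbb E\,q_{L,\mathcal T}(X-\rho)\ge\mathbb E\,q_{L,\mathcal T}(X-\mu).$$
For the second claim, apply the first to an optimizer for $(L',\mathcal T')$, and use that $q_{L,\mathcal T}$ depends smoothly on $(L,\mathcal T)$. $\square$

## 3 The Regret of a Model

**Theorem 1** (Regret formula). *Every analytic model satisfies*
$$V_T(\mathcal M)=\Big(\frac\kappa2+o(1)\Big)\log T,\qquad\text{where }\ \kappa=\sup_{\theta\in\Theta}\kappa(L_\theta,\mathcal T_\theta).$$

Call a set *$\epsilon$-flat at $(\bar L,\mathcal T)$* if it lies within distance $\epsilon$ of $\bar L$ and any two of its points satisfy
$$\operatorname{dist}(L-L',\mathcal T)\le\epsilon|L-L'|.$$
The upper bound reduces to flat sets through the following lemma, proven in Appendix A.

**Lemma 2.** *For every $\epsilon>0$, an analytic model is a finite union of compact sets, each $\epsilon$-flat at some $(L_\theta,\mathcal T_\theta)$.*

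### 3.1 Regret as a martingale

Consider a finitely supported random sequence of outcomes $X_1,\dots,X_T$, and a random $L\in\mathfrak h$ that is a function of this sequence. Write $\mathbb E_t$ for the expectation given $X_1,\dots,X_t$, and set
$$\mu_t=\mathbb E_{t-1}X_t,\qquad \xi_t=X_t-\mu_t,\qquad L_t=\mathbb E_tL,\qquad \Delta_t=L_t-L_{t-1},$$
$$b_t=B(L_{t-1},\Delta_t),\qquad d_t=D(\mu_t\|\rho(L_{t-1})).$$
For $s\le T$ define
$$R_s(L)=\sum_{t=1}^s\mathbb E\big[H(\mu_t)+\langle X_t,\log\rho(L)\rangle\big].$$

**Lemma 3.** *$V_T(\mathcal M)$ is the maximum of $R_T(L)$ over all such sequences and all such $L$ with values in $\mathcal M$. Furthermore,*
$$R_s(L)=\sum_{t=1}^s\mathbb E\big[\langle\xi_t,\Delta_t\rangle-d_t\big]-\sum_{t=1}^T\min\{t,s\}\,\mathbb E\,b_t.\tag{5}$$

*Proof.* The first claim is the duality of [1]. The loss of $W=\rho(K)$ is $\psi(K)-\langle X,K\rangle$, which is convex in $K$. For continuous $f$, Sion's minimax theorem therefore gives
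$$\inf_W\max_X\{-\langle X,\log W\rangle+f(X)\}=\max_{\text{laws of }X}\{H(\mathbb EX)+\mathbb Ef(X)\}.$$
The maximizing law can be taken finitely supported. Apply this backwards from trial $T$. The value of the remaining game is Lipschitz in $S_t$, so $f$ is continuous at each step.

For (5), observe that
$$\mathbb E\langle X_t,L\rangle=\mathbb E\langle\mu_t,L_{t-1}\rangle+\mathbb E\langle\xi_t,\Delta_t\rangle,\qquad H(\mu_t)+\langle\mu_t,L_{t-1}\rangle=\psi(L_{t-1})-d_t .$$
So the $t$-th term of $R_s(L)$ is $\mathbb E[\langle\xi_t,\Delta_t\rangle-d_t]-\mathbb E[\psi(L)-\psi(L_{t-1})]$. Since $(L_t)$ is a martingale, the last expectation equals $\sum_{u\ge t}\mathbb E\,b_u$. Now sum over $t\le s$. $\square$

Appending the outcome $\rho(L)$ to a sequence leaves its value unchanged. Hence $V_T(\mathcal M)$ is nonnegative and nondecreasing in $T$.

Identity (5) describes Nature's trade-off. She gains by correlating the outcome with the move $\Delta_t$ of the expected comparator, and she pays $tb_t$ for that move.

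### 3.2 Upper bound

We first solve this trade-off for the part of the move that lies in a given subspace.

**Lemma 4.** *Let $P$ be the $\|\cdot\|_{\bar L}$-orthogonal projection onto $\mathcal T$. For every $w>0$,*
$$\mathbb E_{t-1}\big[\langle\xi_t,P\Delta_t\rangle-wb_t\big]-d_t\le\frac{\kappa(\bar L,\mathcal T)+C|L_{t-1}-\bar L|}{2w}+\frac C{w^2}.$$

*Proof.* We claim that for traceless $Y$ with $|Y|\le2$, and $K,K+A$ in our ball,
$$\langle Y,PA\rangle-wB(K,A)\le\frac{q_{\bar L,\mathcal T}(Y)+C|K-\bar L|}{2w}+\frac C{w^2}.\tag{6}$$
The left side is at most $C|A|-cw|A|^2$, so we may assume $|A|\le C/w$. Taylor's theorem then gives
$$B(K,A)\ge\tfrac12\|A\|_{\bar L}^2-C\big(|K-\bar L|+|A|\big)|A|^2\ge\tfrac12\|PA\|_{\bar L}^2-\frac{C|K-\bar L|}{w^2}-\frac C{w^3},$$
and (6) follows from (3).

Use (6) with $Y=\xi_t$, $K=L_{t-1}$ and $A=\Delta_t$. By Lemma 1,
$$\mathbb E_{t-1}\,q_{\bar L,\mathcal T}(\xi_t)\le\kappa(\bar L,\mathcal T)+C|L_{t-1}-\bar L|+C|\mu_t-\rho(L_{t-1})|.$$
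Finally, $C|\mu_t-\rho(L_{t-1})|/w-d_t\le C/w^2$ by Pinsker's inequality. $\square$

A single increment $\Delta_t$ can point in any direction, even when the model is flat. The next proof shows that flatness still controls the increments on average, with exactly the weights $t$ that occur in (5).

**Lemma 5.** *If $\mathcal M$ is $\epsilon$-flat at $(\bar L,\mathcal T)$ and $0<\epsilon\le c$, then*
$$V_T(\mathcal M)\le\tfrac12\big(\kappa(\bar L,\mathcal T)+C\epsilon\big)\log T+C.$$

*Proof.* Take $P$ as in Lemma 4 and let $Q=\mathrm{id}-P$. Flatness gives $|Q(L-L')|\le C\epsilon|L-L'|$ on $\mathcal M$. Let $L'$ be a conditionally independent copy of $L$ given $X_1,\dots,X_t$. Squaring and taking expectations yields
$$\mathbb E|Q(L-L_t)|^2\le C\epsilon^2\,\mathbb E|L-L_t|^2 .$$
Sum this over $t=0,\dots,T-1$. Because martingale increments are orthogonal,
$$\sum_tt\,\mathbb E|Q\Delta_t|^2\le C\epsilon^2\sum_tt\,\mathbb E|\Delta_t|^2\le C\epsilon^2\sum_tt\,\mathbb E\,b_t .$$
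Therefore
$$\sum_t\mathbb E\langle\xi_t,Q\Delta_t\rangle\le\sum_t\mathbb E\Big[\frac{\epsilon|\xi_t|^2}t+\frac{t|Q\Delta_t|^2}\epsilon\Big]\le C\epsilon\sum_t\Big(\frac1t+t\,\mathbb E\,b_t\Big).$$
Substituting in (5) gives
$$R_T(L)\le\sum_t\mathbb E\big[\langle\xi_t,P\Delta_t\rangle-(1-C\epsilon)t\,b_t-d_t\big]+C\epsilon\sum_t\frac1t .$$
Apply Lemma 4 with $w=(1-C\epsilon)t$, noting that $|L_{t-1}-\bar L|\le\epsilon$. $\square$

*Proof of the upper bound in Theorem 1.* We first show that finitely many strategies can be merged at constant cost. Let $W_j\succ0$ be their predictions and $\pi_j$ probability weights, and predict $W=\sum_j\pi_jW_j$. For an outcome $X$, put $a_j=\exp\langle X,\log W_j\rangle$ and $a=\sum_j\pi_ja_j$. Operator concavity of the logarithm gives
$$\Big\langle X,\log\frac Wa\Big\rangle\ge\sum_j\frac{\pi_ja_j}a\Big\langle X,\log\frac{W_j}{a_j}\Big\rangle=0 .$$
So the loss of $W$ is at most $-\log a$. With uniform initial weights and the update $\pi_j\leftarrow\pi_ja_j/a$, these bounds telescope to
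$$V_T(\mathcal M_1\cup\dots\cup\mathcal M_N)\le\max_jV_T(\mathcal M_j)+\log N.$$
Lemmas 2 and 5 now give $\limsup_T V_T(\mathcal M)/\log T\le(\kappa+C\epsilon)/2$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$. $\square$

### 3.3 Lower bound

Nature's strategy is to draw from an optimal distribution in (4) and then move the parameter by a natural gradient step of size $1/t$. Write $\kappa(\theta)=\kappa(L_\theta,\mathcal T_\theta)$.

**Lemma 6.** *Let $\mathcal M$ be regular, and let $\mathcal N$ be the image of a nonempty compact subset $\Theta_0$ of the interior of $\Theta$. For all large $s$ and all $T\ge s$, there are random parameters $\theta_s\in\Theta_0$ and $\theta_{s+1},\dots,\theta_T\in\Theta$ such that $\mathbb E|\theta_t-\theta_s|^2\le C/s$ and*
$$V_T(\mathcal M)\ge V_s(\mathcal N)+\sum_{t=s+1}^T\frac{\mathbb E\,\kappa(\theta_{t-1})-C/s}{2t}-C .$$

*Proof.* Draw $X_1,\dots,X_s$ and a comparator $L_{\theta_s}\in\mathcal N$ that attain $V_s(\mathcal N)$ in Lemma 3. Choose $\eta>0$ so that $\Theta$ contains the $2\eta$-neighborhood of $\Theta_0$. Write $\rho_t=\rho(L_{\theta_t})$.

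Call trial $t>s$ *active* if $|\theta_{t-1}-\theta_s|\le\eta$. In an active trial, draw $X_t$ from an optimizer of (4) at $\theta_{t-1}$. Otherwise set $X_t=\rho_{t-1}$. In both cases $\mu_t=\rho_{t-1}$.

Let $q$ be the form (3) at $\theta_{t-1}$, and let $A_t=\sum_iv_{t,i}\,\partial_iL_{\theta_{t-1}}$ be the maximizer for $Y=\xi_t$. It is linear in $\xi_t$ and satisfies $\langle\xi_t,A_t\rangle=\|A_t\|_{L_{\theta_{t-1}}}^2=q(\xi_t)$. Set
$$\theta_t=\theta_{t-1}+v_t/t .$$
The $v_t$ are bounded martingale differences that vanish in inactive trials. So $\theta_t$ stays in $\Theta$ when $s$ is large, and $\mathbb E|\theta_t-\theta_s|^2\le C/s$. In particular, each trial is inactive with probability at most $C/s$.

Put $Z_t=S_t-t\rho_t$. The increment $Z_t-Z_{t-1}=\xi_t-t(\rho_t-\rho_{t-1})$ is a bounded martingale difference plus $O(1/t)$. Hence $\mathbb E|Z_t|\le C(s+\sqrt t)$.

Let $\delta_t=L_{\theta_t}-L_{\theta_{t-1}}=A_t/t+O(t^{-2})$. Since $H(\mu_t)+\mathbb E_{t-1}\langle X_t,\log\rho_{t-1}\rangle=0$, we have
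$$\begin{aligned}
R_t(L_{\theta_t})-R_{t-1}(L_{\theta_{t-1}})&=\mathbb E\langle S_t,\log\rho_t-\log\rho_{t-1}\rangle\\
&=\mathbb E\big[\langle Z_{t-1}+\xi_t,\delta_t\rangle-tB(L_{\theta_{t-1}},\delta_t)\big]\\
&\ge\frac{\mathbb E\,q(\xi_t)}{2t}-\frac{C(s+\sqrt t)}{t^2},
\end{aligned}$$
where the last step uses $\mathbb E_{t-1}A_t=0$. The error terms sum to at most $C$ over $t>s$, and $\mathbb E\,q(\xi_t)\ge\mathbb E\,\kappa(\theta_{t-1})-C/s$. Lemma 3 completes the proof. $\square$

*Proof of the lower bound in Theorem 1.* Fix $\theta$ with $\mathcal T_\theta\ne0$, and choose coordinates whose derivatives form a basis of $\mathcal T_\theta$. These derivatives remain independent nearby. By Lemma 1 we can move to a nearby interior point while changing the effective dimension of their span arbitrarily little.

Varying only the chosen coordinates in a small box around that point gives a regular submodel. Apply Lemma 6 to it, with $\Theta_0$ the center. By Lemma 1, $\mathbb E\,\kappa(\theta_t)$ is within $C/\sqrt s$ of its value at the center. Divide by $\log T$, let $T\to\infty$, and then let $s\to\infty$. $\square$

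### 3.4 Lower order terms

In a regular classical model every point has the same effective dimension. In a matrix model Nature must keep the data near the maximizers of $\kappa(\theta)$. The next theorem says that she does so by spending the first $\log T$ trials playing against the maximizers alone.

**Theorem 2** (Recursion). *Let $\mathcal M$ be regular and let $\mathcal N=\{L_\theta:\kappa(\theta)=\kappa\}$. Assume that for all $\theta$,*
$$c\operatorname{dist}(L_\theta,\mathcal N)^2\le\kappa-\kappa(\theta)\le C\operatorname{dist}(L_\theta,\mathcal N)^2 .$$
*Let $\mathcal N'\subset\mathcal N$ be a nonempty compact set whose parameters are interior to $\Theta$. Then, with $s=\lceil\log T\rceil$,*
$$V_s(\mathcal N')-O(1)\ \le\ V_T(\mathcal M)-\frac\kappa2\log\frac T{\log T}\ \le\ V_s(\mathcal N)+O(1).$$
*In particular, if the maximizer is unique and interior, then $V_T(\mathcal M)=\frac\kappa2(\log T-\log\log T)+O(1)$.*

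*Proof.* Apply Lemma 6 to $\mathcal N'$. The assumption gives $\mathbb E\,\kappa(\theta_t)\ge\kappa-C/s$, which proves the lower bound. The upper bound is proven in Appendix B. The last claim holds because a one-point model has regret zero. $\square$

### 3.5 An algorithm for Gibbs families

Suppose $\theta\mapsto L_\theta$ is affine, so that $\mathcal T_\theta=\mathcal T$ is constant. Then a matrix form of the flattened leader of Kotłowski, Grünwald and de Rooij [10] attains the optimal coefficient without knowing $T$.

Before trial $t$, let $\hat L\in\mathcal M$ maximize $\langle S_{t-1},\log\rho(L)\rangle$, and put $\hat\rho=\rho(\hat L)$. Choose $K$ such that
$$\langle\hat\rho,K\rangle=\kappa(\hat L,\mathcal T)\qquad\text{and}\qquad\langle X,K\rangle\ge q_{\hat L,\mathcal T}(X-\hat\rho)\ \text{ for all density matrices }X .$$
Such a $K$ exists because (4) is the value of a concave envelope at the interior point $\hat\rho$, where the envelope has a supporting affine function. Predict
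$$W_t\propto\exp\Big(\hat L+\frac K{2t}\Big).$$

**Theorem 3** (Flattened leader). *This algorithm has regret at most $\frac\kappa2\log T+C$ for every $T$.*

*Proof.* Since $K\succeq0$ and $\langle\hat\rho,K\rangle\le\kappa$, we have $|K|\le C$. So the loss of $W_t$ exceeds that of $\hat\rho$ by $\langle\hat\rho-X_t,K\rangle/(2t)+O(t^{-2})$.

Let $\hat L+A$ be the next leader. The model is convex, so optimality of $\hat L$ gives $\langle S_{t-1}-(t-1)\hat\rho,A\rangle\le0$. By (6),
$$\langle S_t,\log\rho(\hat L+A)-\log\hat\rho\rangle\le\langle X_t-\hat\rho,A\rangle-tB(\hat L,A)\le\frac{\langle X_t,K\rangle}{2t}+\frac C{t^2}.$$
The regret increases in trial $t$ by the sum of these two quantities, which is at most $\kappa/(2t)+C/t^2$. $\square$

## 4 Free Lunches and Paid Ones

### 4.1 When eigenvectors are free

Take an analytic family $p_\theta$ of strictly positive probability vectors, indexed by a box in $\mathbb R^k$. Suppose its Fisher matrix $F_\theta$ is nonsingular, so that its regret is $\frac k2\log T$ to leading order. We allow $k=0$. Write $g_i=\nabla_\theta\log p_{\theta,i}$ for the score of outcome $i$.

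The *rotated model* consists of all matrices $U\operatorname{diag}(p_\theta)U^*$ with $U$ orthogonal or unitary. It is analytic, since we may write $U=e^K$ with $K$ skew-adjoint in a large box. We say that its *eigenvectors are free* if $\kappa=k$. Define
$$\gamma_{ij}(\theta)=\frac{2\cdot\mathbf 1\{p_i\ne p_j\}}{\Lambda_{ij}}-(g_i-g_j)^\top F_\theta^{-1}(g_i-g_j).$$

**Theorem 4** (Free lunch criterion). *The rotated model has*
$$\kappa=k+\sup_\theta\max_u\ \mathbb E\sum_{i<j}\gamma_{ij}(\theta)\,u_iu_j,$$
*where $u$ ranges over random probability vectors with mean $p_\theta$. The eigenvectors are free if and only if, for all $\theta$ and all $i,j$ with $p_i\ne p_j$,*
$$(g_i-g_j)^\top F_\theta^{-1}(g_i-g_j)\ \ge\ 2\,\frac{\log p_i-\log p_j}{p_i-p_j}.\tag{7}$$

*Proof.* By conjugation invariance and monotonicity of (4), it suffices to work at $U=I$. There the tangent space is the sum of two parts, which are orthogonal by (1). One consists of the diagonal matrices with entries $v^\top g_i$, modulo $I$. The other consists of all matrices supported on the entries with $p_i\ne p_j$.

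For a dyad $xx^*$ put $u_i=|x_i|^2$. Then
$$\begin{aligned}q(xx^*-\rho)&=\Big(\sum_iu_ig_i\Big)^\top F_\theta^{-1}\Big(\sum_iu_ig_i\Big)+\sum_{i<j,\ p_i\ne p_j}\frac{2u_iu_j}{\Lambda_{ij}}\\&=\sum_iu_i\,g_i^\top F_\theta^{-1}g_i+\sum_{i<j}\gamma_{ij}u_iu_j .\end{aligned}$$
If $\mathbb E\,xx^*=\rho$, then $\mathbb Eu=p_\theta$, and the first sum in the last line has mean $k$. Conversely, every $u$ with mean $p_\theta$ arises in this way: take $x_i=\pm\sqrt{u_i}$ with independent fair signs. This proves the formula.

A vector $u$ supported on the vertices of the simplex gives the value $0$, which is optimal when all $\gamma_{ij}\le0$. If some $\gamma_{ij}>0$, we get a positive value by putting small mass on $(e_i+e_j)/2$ and the rest on vertices. $\square$

So the eigenvectors are free exactly when the classical model already separates every pair of outcomes well enough. We give three examples.

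**The full simplex** Here the left side of (7) is $1/p_i+1/p_j$, and (7) is the inequality (2) between means. This explains the coefficient found in [9]. By continuity in $L$, it also shows that $\kappa(L,\mathfrak h)=n-1$ for every $L$.

**Known spectrum** For $k=0$, criterion (7) fails unless $p$ is uniform. Eigenvectors on their own are therefore never free, although they can be cheap. Let $n\ge3$, $p_1=\frac12$ and $p_2=\dots=p_n$. The objective is $2\,\mathbb E[u_1(1-u_1)]/\Lambda_{12}$, which is largest for constant $u_1$. Hence $\kappa=\frac{n-1}{n-2}\log(n-1)$.

**Unknown temperature** For $p_{\theta,i}\propto e^{-\theta E_i}$ with $\theta>0$, criterion (7) reads
$$(p_i-p_j)(\log p_i-\log p_j)\ge2\operatorname{Var}_p(\log p).$$
This can hold in every dimension. Take $p_2$ small, $p_{i+1}=e^{-1/p_i}$ for $i\ge2$, and $p_1$ the remaining mass. As $p_2\to0$, the right side tends to $0$ while the left side is at least $1-o(1)$. On a short temperature interval around such a $p$, the temperature and the entire eigenbasis together cost as much as one parameter.

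### 4.2 Noncommutativity always gives a discount

**Theorem 5.** *We have $\kappa(L,\mathcal T)\le\min\{\dim\mathcal T,\,n-1\}$. The equality $\kappa(L,\mathcal T)=\dim\mathcal T$ holds if and only if $L$ and all elements of $\mathcal T$ commute with each other.*

*Proof.* The bound $n-1$ follows from Section 4.1 and monotonicity.

Let $A$ be an element of the orthonormal basis in (3), shifted so that $\langle\rho,A\rangle=0$. In an eigenbasis of $\rho$ put $G_{ij}=\frac{2p_ip_j}{p_i+p_j}A_{ij}$, so that $A=\frac12(G\rho^{-1}+\rho^{-1}G)$. If $\mathbb E\,xx^*=\rho$, then
$$\mathbb E(x^*Ax)^2\le\mathbb E|G\rho^{-1}x|^2=\sum_{i,j}\frac{2p_ip_j}{p_i+p_j}|A_{ij}|^2\le\|A\|_L^2=1 .$$
The first inequality is a known bound on variances [22], and the second is (2). Summing over the basis gives $\kappa\le\dim\mathcal T$.

If equality holds, each $A$ commutes with $\rho$ by (2). Then $\mathbb E(x^*Ax)^2=\langle\rho,A^2\rangle=\mathbb E|Ax|^2$, so every $x$ in the support is an eigenvector of every $A$. These vectors span the space because $\rho\succ0$, so the $A$'s commute. Conversely, if everything commutes, drawing $x$ from a common eigenbasis with probabilities $p_i$ gives equality. $\square$

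Thus a regular model with $k$ parameters has $\kappa<k$ unless $L_\theta$ and all its first derivatives commute at some $\theta$.

### 4.3 A single qubit

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, $L=v\cdot\sigma$ and $r=|v|>0$. The Hessian of $\psi=\log(2\cosh r)$ has radial eigenvalue $\cosh^{-2}r$ and a larger transverse eigenvalue $\tanh(r)/r$.

Dyads correspond to unit vectors in $\mathbb R^3$. Their mean must have length $\tanh r$, so their total variance is $\cosh^{-2}r$. All of this variance can be placed in any chosen direction by using the two endpoints of a chord. The best direction is the one of least curvature in $\mathcal T$. If $\mathcal T\ne0$ makes the angle $\phi$ with $v$, we obtain
$$\kappa(L,\mathcal T)^{-1}=1+\sin^2\phi\,\Big(\frac{\sinh2r}{2r}-1\Big).$$

Take $L_\theta=h\sigma_1+\theta\sigma_3$, with $h>0$ fixed and $\theta$ in a compact interval around $0$. Then $\sin^2\phi=h^2/r^2$, and $\kappa(\theta)^{-1}$ is a power series in $r^2=h^2+\theta^2$ with positive coefficients. So Theorem 2 applies with the unique maximizer $\theta=0$, and
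$$V_T=\frac h{\sinh2h}\,(\log T-\log\log T)+O(1).$$

Next take $v=(1+y^2,\,y,\,\theta)$ with $y\in[0,2]$ and $\theta\in[-1,1]$. Now $\sin^2\phi=(1-y^2)^2/((1+4y^2)r^2)$. So $\kappa=1$ is attained exactly on the segment $y=1$, with quadratic decay away from it. Up to rotation, this segment is the previous model with $h=\sqrt5$. Apply Theorem 2 with $\mathcal N'$ the middle half of the segment. With $a=\sqrt5/\sinh(2\sqrt5)$, it gives
$$V_T=\tfrac12\log T-\big(\tfrac12-a\big)\log\log T-a\log\log\log T+O(1).$$

### 4.4 Entangled blocks

Now let each outcome be an arbitrary density matrix on $(\mathbb C^n)^{\otimes m}$. The model consists of the states $\rho(L)^{\otimes m}$, where $L$ ranges over a full-dimensional box in $\mathfrak h$ that contains $0$. Let $\kappa_m$ be its effective dimension.

**Theorem 6** (Price of entanglement). *For all $n\ge2$ and $m\ge1$,*
$$\tfrac1{64}\,n\min\{\sqrt m,\,n\}\ \le\ \kappa_m+1\ \le\ n\min\{1+2\sqrt{m-1},\ n\}.$$
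*Moreover $\kappa_1=n-1$, $\kappa_2=\frac32(n-1)$, and $\kappa_m\to n^2-1$ as $m\to\infty$.*

The proof is in Appendix C. The increase is due to entanglement. If (4) is restricted to product dyads, the $m$ factors are uncorrelated and the value stays $n-1$.

The same numbers appear in state tomography. The cases $m=1$ and $m=2$ correspond to inequalities of Gill and Massar [5] and of Zhu and Hayashi [24]. Chen, Li and Liu [3] found the $\sqrt m$ law near the maximally mixed state, and our lower bound uses the same highest weight construction. Recent Fisher information bounds for blocks depend on the smallest eigenvalue [8] or treat a family of low rank states [14]. The supremum in Theorem 1 calls for a bound that is uniform in the state, which Lemma 7 provides.

## 5 Conclusion

We showed that the effective dimension (4) determines the leading term of the minimax regret for every analytic model of strictly positive density matrices. The classical count $k$ and the value $n-1$ of [9] are its two universal upper bounds. Criterion (7) settles, to leading order, which classical models can be rotated at no cost.

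Three questions remain open. First, our models stay away from singular matrices, and we do not know whether the formula holds up to that boundary. Second, our remainder terms depend on the model, so it would be useful to know how large $T$ must be for a many-body model to reach its asymptotic rate. Third, the optimal strategy is explicit only for Gibbs families, and even there it requires solving (4), whose complexity we have not addressed.

## A Proof of Lemma 2

The map $\theta\mapsto L_\theta$ on $\Theta$ and its derivatives are definable in the o-minimal structure of globally subanalytic sets. We use three published facts about this structure.

1. A definable surjection has a definable section [4].
2. The domain of a definable map splits into finitely many definable $C^1$ manifolds, on each of which the map is $C^1$ [4].
3. There is a constant $M\ge1$, depending only on the ambient dimension, with the following property. Every bounded definable set is a finite union of sets in which any two points $L,L'$ are joined by a piecewise $C^1$ arc of length at most $M|L-L'|$ [11, 12].

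Choose a section $\vartheta:\mathcal M\to\Theta$ by the first fact, and split $\mathcal M$ by the second. Let $\Pi(L)$ be the Euclidean projector onto $\mathcal T_{\vartheta(L)}$. The map $L\mapsto(L,\Pi(L))$ is bounded and definable. Using a fine grid on its range, split further so that $L$ and $\Pi(L)$ each vary by at most $\epsilon/M$ on every piece. Then apply the third fact to each piece.

Fix a resulting set and a point $\bar L$ in it, and let $\mathcal T=\mathcal T_{\vartheta(\bar L)}$. An arc $\alpha$ in this set satisfies $\alpha=L_{\vartheta(\alpha)}$. By the chain rule $\dot\alpha\in\mathcal T_{\vartheta(\alpha)}$, and hence $\operatorname{dist}(\dot\alpha,\mathcal T)\le(\epsilon/M)|\dot\alpha|$. Integrating along an arc from the third fact gives $\operatorname{dist}(L-L',\mathcal T)\le\epsilon|L-L'|$. So the set is $\epsilon$-flat, and so is its closure. $\square$

## B Proof of the Upper Bound in Theorem 2

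Put $\bar X_r=S_r/r$ and $f(\mu)=\min_{L'\in\mathcal N}D(\mu\|\rho(L'))$. Define
$$G_r=\mathbb E\Big[\sum_{t\le r}H(\mu_t)-rH(\bar X_r)\Big],\qquad U_r(\beta)=\sup\big\{G_r-\beta r\,\mathbb Ef(\bar X_r)\big\},$$
where the supremum is over finitely supported random sequences. The function $U_r$ is finite, convex and nonincreasing in $\beta$. Since $R_r(L)=G_r-r\,\mathbb ED(\bar X_r\|\rho(L))$, Lemma 3 gives $U_r(1)=V_r(\mathcal N)$.

**Step 1: cutting the game at trial $r$.** Let $L$ take values in any fixed ball. By (5),
$$R_T(L)=\tfrac18R_r(L_r)+\tfrac78R_r(L)+\Omega,\qquad\Omega=\sum_{t>r}\mathbb E\big[\langle\xi_t,\Delta_t\rangle-(t-\tfrac78r)b_t-d_t\big].$$
By Pinsker's inequality,
$$\begin{aligned}D(\mu\|\rho(L'))&=D(\mu\|\rho(L))+\langle\rho(L)-\mu,L'-L\rangle+B(L,L'-L)\\&\le\tfrac76D(\mu\|\rho(L))+C|L-L'|^2 .\end{aligned}$$
Use this with $\mu=\bar X_r$ and $L'$ a point of $\mathcal N$ nearest to $L$. Together with $R_r(L_r)\le G_r$, it yields
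$$R_T(L)\le U_r(\tfrac34)+Cr\,\mathbb E\operatorname{dist}(L,\mathcal N)^2+\Omega.\tag{8}$$

**Step 2: $U_r(\frac34)\le V_r(\mathcal N)+C$.** Take any random sequence of length $T$. Let $L'$ attain $f=f(\bar X_T)$, and define $L$ by $\rho(L)=\frac34\bar X_T+\frac14\rho(L')$. This $L$ lies in a fixed ball. Convexity of $D$ gives $D(\bar X_T\|\rho(L))\le f/4$, and Pinsker's inequality gives $\operatorname{dist}(L,\mathcal N)^2\le Cf$. Each term of $\Omega$ is at most $C/t$, because $b_t\ge c|\Delta_t|^2$. Thus (8) implies
$$G_T-\tfrac12T\,\mathbb Ef\le R_T(L)-\tfrac14T\,\mathbb Ef\le U_r(\tfrac34)+\big(Cr-\tfrac14T\big)\mathbb Ef+C\log\frac Tr .$$
Take $r=\lceil\delta T\rceil$ with $\delta$ a small constant. For large $T$ we get
$$U_T(\tfrac12)\le U_r(\tfrac34)+C\le\tfrac12U_r(\tfrac12)+\tfrac12V_r(\mathcal N)+C .$$
Since $V_r(\mathcal N)\le V_T(\mathcal N)$, the gap $e_T=U_T(\frac12)-V_T(\mathcal N)$ satisfies $e_T\le\frac12e_r+C$. It is therefore bounded. The claim follows from $U_r(\frac34)\le U_r(\frac12)$.

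**Step 3: a sharp bound on $\Omega$.** Now let $L$ take values in $\mathcal M$, and write $\kappa(L)$ for the effective dimension of the model at $L$. We show that for large $r$,
$$\Omega\le\tfrac12\,\mathbb E\kappa(L)\,\log(T/r)+C.\tag{9}$$

Split $(r,T]$ into blocks $(u,\min\{2u,T\}]$ with $u=r,2r,4r,\dots$. For one block, draw $\bar L$ from the conditional law of $L$ given $X_1,\dots,X_u$, independently of the later outcomes. Conditioning on $\bar L$ does not change the law of those outcomes. Let $P$ be the projection of Lemma 4 onto the tangent space at $\bar L$, let $Q=\mathrm{id}-P$, and put $v_u=\mathbb E|L-L_u|^2$. Then, for $t>u$,
$$\mathbb E\kappa(\bar L)=\mathbb E\kappa(L),\qquad\mathbb E|L_{t-1}-\bar L|^2\le\mathbb E|L-\bar L|^2=2v_u .$$

Regularity gives $|Q(L-\bar L)|\le C|L-\bar L|^2$. Let $\Xi$ be the sum of the $\xi_t$ over the block. We have $|\Xi|\le2u$, and Azuma's inequality gives $\Pr(|\Xi|>u^{2/3})\le Cu^{-2}$. So, summing over the block,
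$$\sum_t\mathbb E\langle\xi_t,Q\Delta_t\rangle=\mathbb E\langle\Xi,Q(L-\bar L)\rangle\le Cu^{2/3}v_u+C/u .$$
For any weights $w_t\in[t/16,t]$, Lemma 4 gives
$$\sum_t\mathbb E\big[\langle\xi_t,P\Delta_t\rangle-w_tb_t-d_t\big]\le\mathbb E\kappa(L)\sum_t\frac1{2w_t}+C\sqrt{v_u}+C/u .$$

Now $\sqrt{v_u}\le u^{2/3}v_u+u^{-2/3}$. Also $v_u=\sum_{t>u}\mathbb E|\Delta_t|^2$ and the $u$ grow geometrically, so $\sum_uu^{2/3}v_u\le C\sum_{t>r}t^{2/3}\,\mathbb E\,b_t$. Adding up the blocks,
$$\sum_{t>r}\mathbb E\big[\langle\xi_t,\Delta_t\rangle-(w_t+C_1t^{2/3})b_t-d_t\big]\le\mathbb E\kappa(L)\sum_{t>r}\frac1{2w_t}+C,$$
where $C_1$ does not depend on the weights. Choose $w_t=t-\frac78r-C_1t^{2/3}$, which is admissible for large $r$. The left side becomes $\Omega$, and $\sum_{t>r}(1/w_t-1/t)\le C$. This proves (9).

**Step 4: conclusion.** Combine (8), Step 2, (9) and the assumption of the theorem:
$$R_T(L)\le V_r(\mathcal N)+\frac\kappa2\log\frac Tr+\Big(Cr-c\log\frac Tr\Big)\mathbb E\operatorname{dist}(L,\mathcal N)^2+C .$$
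Take $r=\lceil\delta\log T\rceil$ with $\delta\le1$ a small constant. For large $T$ the bracket is negative, and $V_r(\mathcal N)\le V_s(\mathcal N)$. $\square$

## C Proof of Theorem 6

For an outcome $X$, let $Y$ be the sum of its $m$ single-system marginals. The log partition function of the model is $m\psi(L)$. So by (1) and (2), at the point $\rho^{\otimes m}$,
$$q(X-\rho^{\otimes m})=\frac1m\sum_{i,j}\frac{|(Y-m\rho)_{ij}|^2}{\Lambda_{ij}}\le\frac1m\operatorname{tr}(Y^2\rho^{-1})-m,\tag{10}$$
with equality if $\rho=I/n$.

We use the following standard facts [15, 16]. The space $(\mathbb C^n)^{\otimes m}$ is a direct sum of subspaces $\mathcal H_\lambda$, indexed by Young diagrams with $m$ boxes and at most $n$ rows. Each $\mathcal H_\lambda$ is the tensor product of irreducible representations of the unitary group and of the symmetric group. The *content* of a box is its column index minus its row index.

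- On $\mathcal H_\lambda$, the sum of all transpositions acts as the total content of $\lambda$.
- On $\mathcal H_\lambda$, the eigenvalues of $J_a=\sum_{b\le m,\,b\ne a}(a\,b)$ are contents of boxes of $\lambda$.
- On $\mathcal H_\lambda\otimes\mathbb C^n$, the eigenvalues of $J=\sum_{a\le m}(a,m+1)$ are contents of boxes that can be added to $\lambda$.

Let $\ell$ be the operator that acts on $\mathcal H_\lambda$ as the number of rows of $\lambda$. This number also governs the variance of the tomography estimator in [17], which suggested the next lemma. We write $\operatorname{tr}'$ for the partial trace over the first $m-1$ systems.

**Lemma 7.** *If $X$ is permutation invariant, then $Y^2\preceq m\operatorname{tr}'\big(X(J_m+\ell)\big)$.*

*Proof.* The operator $G=J_m+\ell$ satisfies $G\succeq I$ and commutes with $X$. Hence $\begin{pmatrix}XG&X\\X&XG^{-1}\end{pmatrix}\succeq0$. Apply $m\operatorname{tr}'$ to each block, noting that $m\operatorname{tr}'X=Y$. By the Schur complement criterion, it suffices to prove
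$$m\operatorname{tr}'(XG^{-1})\preceq I.\tag{11}$$
By linearity we may assume that $X$ is supported on one $\mathcal H_\lambda$, where $\lambda$ has $r$ rows.

Embed $\mathbb C^n$ in $\mathbb C^{n+1}$, add one more system, and put $\tau_a=(a,m+1)$. For $z\in(r,r+1)$ let $R=(z+J)^{-1}$ and $R_a=(z+J_a)^{-1}$. From $\tau_aJ=J_a\tau_a+1$ we get $R_a\tau_a=\tau_aR+R_aR$. Summing over $a$ gives
$$1-\sum_aR_a\tau_a=\Big(z-\sum_aR_a\Big)R .$$
The bracket is central in the group algebra of the first $m$ systems, so it acts on $\mathcal H_\lambda$ as a scalar $\zeta$. Take the expectation in the state $X\otimes vv^*$, for a unit vector $v$. By permutation invariance,
$$1-m\,v^*\operatorname{tr}'(XR_m)\,v=\zeta\operatorname{tr}\big((X\otimes vv^*)R\big).$$
The trace on the right is positive, since $J\succeq-r$ on $\mathcal H_\lambda\otimes\mathbb C^{n+1}$. For $v\perp\mathbb C^n$ the left side equals $1$, so $\zeta>0$. The left side is therefore positive for every $v$. Letting $z\downarrow r$ proves (11). $\square$

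**Upper bound.** Averaging $X$ over permutations changes neither $Y$ nor the constraint $\mathbb EX=\rho^{\otimes m}$. So (10) and Lemma 7 give
$$\mathbb E\,q\le\operatorname{tr}\big((\rho^{\otimes(m-1)}\otimes I)(J_m+\ell)\big)-m=n\bar\ell-1,$$
where $\bar\ell$ is the mean of $\ell$ in the state $\rho^{\otimes(m-1)}\otimes I/n$. Clearly $\bar\ell\le n$. We have $\bar\ell=1$ for $m=1$, and $\bar\ell=\frac32-\frac1{2n}$ for $m=2$.

In general, adding one system adds at most one row. Under $\rho^{\otimes(m-1)}$, the number of rows is distributed as the length of the longest strictly decreasing subsequence of an i.i.d. word of length $m-1$ [15]. Breaking ties at random turns the word into a uniform permutation and cannot shorten this subsequence. For a uniform permutation the mean length is at most $2\sqrt{m-1}$ [18]. Hence $\bar\ell\le1+2\sqrt{m-1}$.

**Lower bound.** Take $\rho=I/n$. Draw $\lambda$ with probability $\dim\mathcal H_\lambda/n^m$, and draw a Haar unitary $U$. Let $X$ be the normalized projector onto the highest weight vectors of $\mathcal H_\lambda$, conjugated by $U^{\otimes m}$. Then $\mathbb EX=\rho^{\otimes m}$ and $Y=U\operatorname{diag}(\lambda)U^*$.

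Let $a$ and $b$ be the expected sums of the squared row lengths and of the squared column lengths of $\lambda$. The expected total content is $(a-b)/2$, and each transposition has mean $1/n$. So $a-b=m(m-1)/n$, and (10) gives
$$\kappa_m\ge\frac{na}m-m=\frac{nb}m-1 .$$
We have $b=1$ for $m=1$ and $b=3-1/n$ for $m=2$. Both values match the upper bound.

For general $m$, pick a uniform box of $\lambda$. Its row and column lengths have means $a/m$ and $b/m$. By Markov's inequality, with probability at least $\frac12$ the box lies in the corner rectangle of sides $4a/m$ and $4b/m$. That rectangle must then contain at least $m/2$ boxes, so $ab\ge m^3/32$. Since $a\le2\max\{b,m^2/n\}$, it follows that $b/m\ge\min\{\sqrt m/8,\,n/64\}$.

Finally, $b\le nm$ implies $a/m^2\to1/n$ as $m\to\infty$, so $\lambda/m$ tends to the uniform vector in mean square. Therefore $b/m=\mathbb E\sum_i(2i-1)\lambda_i/m\to n$, and $\kappa_m\to n^2-1$. $\square$
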